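# A Short Algebraic Proof of the Passivation Theorem for Equilibrium-Independent Passive-Short SISO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharf, Jain and Zelazo showed that a single-input single-output (SISO) system with equilibrium-independent passivity indices $\rho,\nu$, where $\rho\nu<1/4$, is passivized by one of two explicit input-output transformations. Their proof classifies the solution sets of quadratic inequalities and then follows these sets under linear maps. We prove the same theorem by expanding the supply rate in a basis of its zeros, which takes a few lines and also identifies the new storage function. A short second argument shows that the passivized system is maximal equilibrium-independent passive when its steady-state relation is cursive. We then derive the application to networks of output-strictly passivized agents. There, convergence of the outputs is proved assuming that a steady state exists and that the outputs are uniformly continuous. Two examples show that unconditional convergence of all network signals is false.

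## I. Introduction

Passivity lets one analyze a network by checking its components separately. When the network equilibrium is not known beforehand, a suitable notion is maximal equilibrium-independent passivity (MEIP), which ties steady states to a pair of convex optimization problems [2]. Sharf, Jain and Zelazo [1] brought passive-short agents into this setting by replacing the input and output of each agent with linear combinations of the two.

The central result is [1, Theorem 4]. Given two independent zeros of the available supply rate and two of the desired one, it constructs matrices $T_1,T_2$ and asserts that one of them converts the first supply rate into a positive multiple of the second. The passivation result [1, Proposition 3] and the MEIP result [1, Theorem 7] are built on it. This paper gives short, self-contained proofs of all three.

### A. Literature Review

Linear input-output (I/O) transformations were used in [3] to passivize systems of finite $\mathcal L_2$-gain. The extension to passive-short systems in [1] is proved in two stages. A trigonometric case analysis first shows that indefinite quadratic inequalities, up to positive scaling, correspond to double-cones [1, Theorem 3 and Appendix]. A topological argument then tracks the boundary and interior of a cone under $T_1$ and $T_2$. The authors mention that an algebraic viewpoint is possible, but follow the geometric one. The sequel [4] quotes the theorem and uses it to characterize passivizing transformations.

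Two algebraic approaches are close to ours. Generalized scattering transformations [5]–[7] relate quadratic supply rates through a signature factorization or an eigendecomposition. In operator theory, [8, Corollary 4.9] relates semimonotone operators to monotone ones by an explicit formula. Each constructs a transformation of its own, whereas [1, Theorem 4] concerns prescribed matrices built from arbitrary zeros.

Both of our tools are classical. The first is the normal form of a hyperbolic plane in a basis of isotropic vectors [9, Ch. IV, §1]. The second is Minty's use of $u+y$ as a coordinate on a monotone relation [10]. We prove what we need of each.

### B. Contributions

We show that one identity replaces both stages of the proof of [1, Theorem 4]. The argument needs no cones, topology or eigenvalues. It covers every admissible choice of zeros, and it gives the value of the multiplier that [1] leaves unspecified. For cursive relations, we prove maximality without the reparameterization used in [1].

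The network application [1, Theorem 8] needs qualification. We prove its optimality claim in full, for output-strict target indices as intended there. Its convergence claim, read as convergence of all signals under no further assumptions, is false. We prove output convergence given a steady state and uniformly continuous outputs.

Sections II and III give the definitions and the problem. Section IV proves the main theorem, and Section V applies it to dynamical systems. Section VI treats maximality and networks, and Section VII contains the examples.

*Preliminaries:* Points of $\mathbb R^2$ are column vectors, $[v\ \ w]$ is the matrix with columns $v,w$, and $\|(\xi,\chi)\|_1=|\xi|+|\chi|$. A relation is a subset of $\mathbb R^2$. Bars denote constant signals.

## II. Background

### A. Equilibrium-Independent Shortage of Passivity

Consider a SISO system $\Sigma:\ \dot x=f(x,u),\ y=h(x,u)$, and write $z=(u,y)$. Its *steady-state relation* $k$ is the set of pairs $\bar z=(\bar u,\bar y)$ that occur along constant trajectories. For $\rho\nu<1/4$, put
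$$F_{\rho,\nu}(\xi,\chi)=-\nu\xi^2+\xi\chi-\rho\chi^2 .$$

**Definition 1** ([1]). The system is *equilibrium-independent input-output $(\rho,\nu)$-passive*, or EI-IOP$(\rho,\nu)$, if each $\bar z\in k$ has a storage function $S(x)\ge0$ such that, along all trajectories,
$$\dot S\le F_{\rho,\nu}(z-\bar z).\tag{1}$$

### B. Maximal Equilibrium-Independent Passivity

A relation is *monotone* if $(u-u')(y-y')\ge0$ for any two of its points $(u,y)$ and $(u',y')$. It is *maximally monotone* if, in addition, adding any new point destroys this property.

**Definition 2** ([2]). A system is *MEIP* if it is EI-IOP$(0,0)$ and $k$ is maximally monotone. It is *output-strictly* MEIP if it is also EI-IOP$(\rho,0)$ for some $\rho>0$, and *input-strictly* MEIP if it is also EI-IOP$(0,\nu)$ for some $\nu>0$.

### C. Diffusively-Coupled Networks

Take a finite graph with incidence matrix $\mathcal E$, an agent $u_i\mapsto y_i$ at each vertex, and a controller $\zeta_e\mapsto\mu_e$ on each edge. The *diffusive coupling* is
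$$\zeta=\mathcal E^\top y,\qquad u=-\mathcal E\mu.\tag{2}$$
Any vectors satisfying (2) obey $u^\top y+\zeta^\top\mu=0$. A *steady state* of the network is a constant solution of (2) in which each pair $(\bar u_i,\bar y_i)$ and $(\bar\zeta_e,\bar\mu_e)$ belongs to the steady-state relation of its component.

## III. Motivation and Problem Formulation

For an invertible $2\times2$ matrix $T$, let $\tilde\Sigma$ be the system whose trajectories are $(x,Tz)$, where $(x,z)$ is a trajectory of $\Sigma$. Its steady-state relation is $\lambda=T(k)$. As in [1], dissipativity of $\tilde\Sigma$ refers to these trajectories, and we do not address well-posedness of the loop that implements $T$.

Given an EI-IOP$(\rho,\nu)$ system and target indices with $\rho'\nu'<1/4$, we want $\tilde\Sigma$ to be EI-IOP$(\rho',\nu')$. In the language of [1], a nonzero quadratic form $F$ on $\mathbb R^2$ defines a *projective quadratic inequality* (PQI) $F\ge0$, and $T$ transforms it into $F\circ T^{-1}\ge0$. The task is to arrange that
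$$F_{\rho,\nu}\circ T^{-1}=\tau F_{\rho',\nu'}\quad\text{for some }\tau>0.\tag{3}$$

## IV. Monotonization by Linear Transformations: An Algebraic Approach

The following statement contains [1, Theorem 4], which is the case $F=a_1\xi^2+\xi\chi+c_1\chi^2$ and $G=a_2\xi^2+\xi\chi+c_2\chi^2$. It also contains the selection rule of [1, Algorithm 1].

**Theorem 1.** *Let $F,G$ be nonzero quadratic forms on $\mathbb R^2$. Let $v_1,v_2$ be linearly independent zeros of $F$, and let $w_1,w_2$ be linearly independent zeros of $G$. Define*
$$T_1=[w_1\ \ w_2]\,[v_1\ \ v_2]^{-1},\qquad T_2=[w_1\ \ {-w_2}]\,[v_1\ \ v_2]^{-1}.$$
*Then $\alpha=F(v_1+v_2)$ and $\beta=G(w_1+w_2)$ are nonzero, and*
$$F\circ T_1^{-1}=\frac{\alpha}{\beta}\,G,\qquad F\circ T_2^{-1}=-\frac{\alpha}{\beta}\,G.\tag{4}$$
*Hence the PQI $F\ge0$ is transformed into $\tau G\ge0$, with $\tau=|\alpha/\beta|>0$, by $T_1$ if $\alpha\beta>0$ and by $T_2$ if $\alpha\beta<0$.*

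*Proof.* The expression $F(sv_1+tv_2)$ is a quadratic form in $(s,t)$. Its $s^2$ and $t^2$ coefficients are $F(v_1)=0$ and $F(v_2)=0$, and setting $s=t=1$ gives the remaining coefficient. The same holds for $G$, so
$$F(sv_1+tv_2)=\alpha st,\qquad G(sw_1+tw_2)=\beta st.\tag{5}$$
Both pairs are bases and both forms are nonzero, so $\alpha,\beta\ne0$. The maps $T_1^{-1}$ and $T_2^{-1}$ send $sw_1+tw_2$ to $sv_1+tv_2$ and $sv_1-tv_2$, where $F$ equals $\alpha st$ and $-\alpha st$, respectively. This is (4). ∎

**Remark 1.** The required zeros exist whenever $\rho\nu<1/4$. Let $r=\frac12(1+\sqrt{1-4\rho\nu})$, so that $r^2-r+\rho\nu=0$, and set
$$V_{\rho,\nu}=\begin{bmatrix}r&\rho\\ \nu&r\end{bmatrix}.$$
Substitution shows that both columns are zeros of $F_{\rho,\nu}$, that $\det V_{\rho,\nu}=r(2r-1)>0$, and that $\alpha=r(1-4\rho\nu)>0$. Thus $T=V_{\rho',\nu'}V_{\rho,\nu}^{-1}$ always satisfies (3), with no sign test. This single formula can replace the three cases of [4, Proposition 3.3]. The ratio $\rho/r$ also appears in [8, Corollary 4.9].

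**Remark 2.** The classification in [1, Theorem 3], which we did not use, follows from (5) as well. A symmetric double-cone, with its vertex, is a set $C=\{sv_1+tv_2:\ st\ge0\}$ for some basis $v_1,v_2$. A form with positive discriminant has two independent zeros, so by (5) its PQI defines such a set, after replacing $v_2$ by $-v_2$ if $\alpha<0$. Conversely, $C$ is defined by the indefinite form $st$. Any other form defining $C$ vanishes at the boundary points $v_1,v_2$, and so equals $\alpha st$ with $\alpha>0$.

## V. From Monotonization to Passivation

Identity (3) holds on the whole plane, so it can be substituted into the dissipation inequality. This gives [1, Proposition 3].

**Proposition 1.** *Let $\Sigma$ be EI-IOP$(\rho,\nu)$, let $\rho'\nu'<1/4$, and let $T$ satisfy (3), as the matrix selected in Theorem 1 does. Then $\tilde\Sigma$ is EI-IOP$(\rho',\nu')$, with storage functions $S/\tau$. If $\rho',\nu'\ge0$, then $\tilde\Sigma$ is EI-IOP$(0,0)$ and $\lambda$ is monotone.*

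*Proof.* Every point of $\lambda$ is $T\bar z$ for some $\bar z\in k$. By (1) and (3),
$$\dot S/\tau\le F_{\rho,\nu}(z-\bar z)/\tau=F_{\rho',\nu'}(Tz-T\bar z).$$
If $\rho',\nu'\ge0$, the right side is at most $F_{0,0}(Tz-T\bar z)$. Along a constant trajectory with I/O pair $\bar z'\in k$, the left side is zero. Hence $F_{0,0}(T\bar z'-T\bar z)\ge0$, which is monotonicity of $\lambda$. ∎

## VI. Maximality and the Network Optimization Framework

To pass from monotonicity to maximal monotonicity, [1] assumes that the steady-state relation is a curve of the following kind.

**Definition 3** ([1]). A relation is *cursive* if it is the image of a continuous map $c:\mathbb R\to\mathbb R^2$ such that $\|c(t)\|\to\infty$ as $|t|\to\infty$, and the set
$$D=\{t:\ c(s)=c(t)\text{ for some }s\ne t\}$$
has measure zero.

The next result is [1, Theorem 7].

**Theorem 2.** *Let $\Sigma$ be EI-IOP$(\rho,\nu)$ with a cursive steady-state relation. Let $T$ satisfy (3), where $\rho',\nu'\ge0$ and $\rho'\nu'<1/4$. Then $\lambda$ is maximally monotone and $\tilde\Sigma$ is MEIP. It is output-strictly MEIP if $\rho'>0$, and input-strictly MEIP if $\nu'>0$.*

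We first give a direct proof of [1, Lemma 1].

**Lemma 1.** *If a relation is both monotone and cursive, then it is maximally monotone.*

*Proof.* Put $\sigma(\xi,\chi)=\xi+\chi$. For points $z,z'$ of a monotone relation, the coordinates of $z-z'$ do not have opposite signs, so
$$|\sigma(z)-\sigma(z')|=\|z-z'\|_1.\tag{6}$$
Suppose a new point $p$ can be added to the image of $c$ while keeping it monotone. Let $\varphi(t)=\sigma(c(t))-\sigma(p)$. By (6), $|\varphi(t)|=\|c(t)-p\|_1$, which is never zero and tends to infinity as $|t|\to\infty$. Being continuous, $\varphi$ has constant sign, so it has the same infinite limit at both ends of $\mathbb R$.

For every sufficiently large $t>0$, the intermediate value theorem therefore gives $s<0$ with $\varphi(s)=\varphi(t)$. By (6), $c(s)=c(t)$. Thus $D$ contains a half-line, a contradiction. ∎

*Proof of Theorem 2.* Let $c$ trace $k$ as in Definition 3. The curve $Tc$ traces $\lambda$. Since $T$ is invertible, it also tends to infinity and has the same set $D$. So $\lambda$ is cursive, and Proposition 1 and Lemma 1 show that $\tilde\Sigma$ is MEIP. The strictness claims follow from $F_{\rho',\nu'}\le F_{\rho',0}$ and $F_{\rho',\nu'}\le F_{0,\nu'}$. ∎

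**Remark 3.** In [1], the strictness hypotheses are worded as strict monotonicity of $\lambda$ or $\lambda^{-1}$. The proof there takes this to mean a target PQI with $\nu'>0$ or $\rho'>0$, as we have stated it. A condition on the relation alone would not suffice. For $\dot x=-x+u,\ y=x$, the relation is the identity, but input-strict passivity at $x=0$ would require $S'(0)u\le-\nu'u^2$ for all $u$.

We turn to networks. In [1], Theorem 8 is obtained by combining the MEIP property with a result quoted from [2], and Theorem 2 supplies exactly that property. To make the needed assumptions visible, we write out the network argument, following the ideas of [2, Theorems 3.4 and 4.3]. Only this part of the paper uses outside results, namely the following textbook facts.

- A maximally monotone relation in $\mathbb R^2$ is the subdifferential of a closed proper convex function, called its *integral function* [11, §24].
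- Such a function $\Phi$ and its conjugate $\Phi^\star$ satisfy the Fenchel–Young inequality $\Phi(a)+\Phi^\star(b)\ge ab$, with equality exactly when $b\in\partial\Phi(a)$ [11, §23].
- A uniformly continuous integrable function on $[0,\infty)$ tends to zero (Barbalat's lemma [12]).

Below, $u$ and $y$ denote the inputs and outputs of the *transformed* agents, and trajectories are assumed to be defined on $[0,\infty)$.

**Theorem 3.** *Consider a diffusively-coupled network with MEIP controllers. Suppose each agent is obtained as in Theorem 2, with target indices $\rho_i'>0$ and $\nu_i'\ge0$. Let $\Lambda(u)=\sum_i\Lambda_i(u_i)$ and $\Gamma(\zeta)=\sum_e\Gamma_e(\zeta_e)$ be the sums of the integral functions of the transformed agents and of the controllers.*

*i) If $(u,y,\zeta,\mu)$ converges along a trajectory, its limit is a steady state.*

*ii) Every steady state solves the following two problems, and their optimal values then sum to zero:*
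$$\min_{\zeta=\mathcal E^\top y}\ \Lambda^\star(y)+\Gamma(\zeta),\qquad\qquad \min_{u=-\mathcal E\mu}\ \Lambda(u)+\Gamma^\star(\mu).$$

*iii) If a steady state $(\bar u,\bar y,\bar\zeta,\bar\mu)$ exists, then $y-\bar y\in\mathcal L_2$ along every trajectory. If $y$ is also uniformly continuous, then $y\to\bar y$ and $\zeta\to\bar\zeta$.*

*Proof.* By Theorem 2, the agents are output-strictly MEIP.

i) Let the I/O pair of an agent or controller tend to $(a,b)$. Each of its steady-state pairs $(\bar a,\bar b)$ satisfies $(a-\bar a)(b-\bar b)\ge0$, since otherwise the corresponding storage function would tend to $-\infty$. By maximality, $(a,b)$ is itself a steady-state pair. Equations (2) pass to the limit.

ii) For any feasible points of the two problems, the Fenchel–Young inequality gives
$$\big[\Lambda^\star(y)+\Gamma(\zeta)\big]+\big[\Lambda(u)+\Gamma^\star(\mu)\big]\ge u^\top y+\zeta^\top\mu=0,$$
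with equality at a steady state. Holding either bracket at its steady-state value shows that the steady state minimizes the other.

iii) Let $W\ge0$ be the sum of the storage functions of all components for the given steady state. By (2), the cross terms in their dissipation inequalities cancel, leaving
$$\dot W\le-\sum_i\rho_i'(y_i-\bar y_i)^2.$$
Integration gives $y-\bar y\in\mathcal L_2$. If $y$ is uniformly continuous, Barbalat's lemma applied to $\min\{1,\|y-\bar y\|^2\}$ gives $y\to\bar y$, and then $\zeta=\mathcal E^\top y\to\bar\zeta$. ∎

## VII. Case Studies

### A. A System with Both Input and Output Shortage

The running example of [1] has supply rate $F=\frac13\xi^2+\xi\chi+\frac23\chi^2$, with zeros $v_1=(2,-1)$ and $v_2=(-1,1)$. Take $G=\xi\chi$, with the standard basis as its zeros. Then $\alpha=F(1,0)=\frac13$ and $\beta=1$, so Theorem 1 selects
$$T_1=\begin{bmatrix}1&1\\1&2\end{bmatrix},\qquad\tau=\tfrac13 .$$
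The system with input $u+y$ and output $u+2y$ is therefore passive at every equilibrium, with storage function $3S$. This agrees with the direct computations in [1, Examples 3 and 4].

### B. Two Networks That Do Not Converge

These examples explain why Theorem 3(iii) is more cautious than [1, Theorem 8]. Each has two agents joined by one edge, so that $\zeta=y_1-y_2$ and $u_2=-u_1=\mu$. The agents are EI-IOP$(1,0)$ with cursive relations, the controller is MEIP, and $T$ is the identity.

*A steady state need not exist.* Take the memoryless agents $y_1=\tanh u_1+2$ and $y_2=\tanh u_2-2$. They are EI-IOP$(1,0)$ with $S=0$, because $\tanh$ is increasing and $1$-Lipschitz. Take the integrator $\dot\eta=\zeta,\ \mu=\eta$ as the controller. It is MEIP, with relation $\{0\}\times\mathbb R$ and storage functions $\frac12(\eta-\bar\mu)^2$. Then $\dot\mu=\zeta>2$, so $\mu\to\infty$.

*Even if a steady state exists, $u$ and $\mu$ need not converge.* Let each agent be
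$$\dot p=q,\qquad\dot q=-p+y,\qquad y=u-q,$$
and let the controller be
$$\dot\eta_1=\eta_2,\qquad\dot\eta_2=-\eta_1+\zeta,\qquad\mu=\eta_2 .$$
Then $\frac{d}{dt}\frac12(p^2+q^2)=uy-y^2$ and $\frac{d}{dt}\frac12\|\eta\|^2=\zeta\mu$. By linearity, the same identities hold for deviations from any equilibrium. The steady-state relations are the lines $\bar y=\bar u$ and $\bar\mu=0$, and the origin is a steady state of the network.

Now set $\eta=(\sin t,\cos t)$, and give agents 1 and 2 the states $-\eta$ and $\eta$. This is a trajectory with $y\equiv0$ and $u_2=-u_1=\mu=\cos t$.

## VIII. Conclusions

In a basis of its zeros, an indefinite SISO supply rate is a multiple of the product of the coordinates. This fact proves the transformation theorem of [1], decides between its two matrices, and gives the rescaling of the storage function. For cursive relations, the MEIP property then follows from the intermediate value theorem. In networks, the MEIP property guarantees that limits are optimal, while their existence requires further assumptions.
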